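\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prob}[lemma]{Problem}
\numberwithin{equation}{section}

\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\N}{{\mathcal N}}
\newcommand{\bC}{{\mathbb C}}
\newcommand{\bM}{{\mathbb M}}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ten}{\otimes}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{No dimension bound for complete relative entropy decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the complete entropy constants of a quantum system cannot be computed exactly with a reference system whose dimension is bounded in terms of the dimension of the system. On the algebra of $8\times 8$ matrices we construct a GNS-symmetric quantum Markov map whose complete entropy contraction coefficient is not reached with any finite dimensional reference. For each $r$ we also construct an ergodic GNS-symmetric quantum Markov semigroup on the same algebra, with generator and invariant state depending on $r$, whose modified logarithmic Sobolev constant drops when the reference dimension grows from $r$ to $r+1$. The same mechanism gives a quantum information bottleneck problem with a binary classical source and no finite dimensional optimizer.
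\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}
Much of the usefulness of Gross's logarithmic Sobolev inequality \cite{Gross} comes from its stability under tensor products. For quantum Markov semigroups, this stability is obtained by requiring the inequality to hold in the presence of an arbitrary reference system. The resulting \emph{complete} inequalities were introduced in \cite{GJL}. They hold for all GNS-symmetric semigroups in finite dimensions \cite{GR}, and Gao, Junge, LaRacuente and Li \cite{GJLL} bounded their constants by a mixing time in the completely positive order.

That mixing time is a finite dimensional quantity. By Choi's theorem, complete positivity of a map on $\bM_d$ can be tested with a reference of dimension $d$, and by Smith's lemma \cite{Smith} the same is true of its completely bounded norm. The complete entropy constants, however, are defined by an optimization over references of every dimension. Is there a Smith lemma for entropy, that is, a dimension $r(d)$ which always suffices? This is an instance of the problem of dimension bounds for auxiliary quantum systems \cite{BG,DHW}. For classical auxiliary variables such bounds come from Carath\'eodory's theorem, and they are what makes many formulas of information theory computable.

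It is known that a reference can change the constants. This happens for the qubit depolarizing semigroup \cite{BGJ}. Under the weaker assumption of KMS-symmetry, a reference can even destroy the inequality \cite{LWW,GG}. Related failures of tensorization appear in \cite{Cao,HGNW}. We know of no earlier example, for the constants considered here, in which a reference of dimension $d$ is insufficient. In this work we show that no function $r(d)$ is sufficient.

\subsection{Complete modified log-Sobolev constant}
Let $\M$ be a finite dimensional von Neumann algebra with a faithful tracial state $\tau$, and let $T_t=e^{-tL}$ be an ergodic $\tau$-symmetric quantum Markov semigroup. For a positive invertible $f\in\M\ten\bM_r$, put $Ef=(\tau\ten\id)(f)$ and
\[
\Ent(f)=\tau\ten\tr\,(f\ln f-Ef\ln Ef),\qquad I_L(f)=\tau\ten\tr\,\big((L\ten\id)(f)\ln f\big).
\]
The modified logarithmic Sobolev (MLSI) constant with an $r$-dimensional reference is
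\[
\al^{(r)}(L)=\inf_{f\neq Ef}\frac{I_L(f)}{2\Ent(f)} .
\]
It is the largest $\al$ such that the relative entropy to equilibrium decays at least as fast as $e^{-2\al t}$ along $T_t\ten\id_{\bM_r}$. This description also defines $\al^{(r)}$ for a semigroup that is GNS-symmetric with respect to a faithful state $\phi$, meaning $\phi(xT_t(y))=\phi(T_t(x)y)$.

The sequence $\al^{(r)}$ is non-increasing, and its limit is the {\bf complete MLSI constant} $\al_c$. In \cite{GJLL} the reference may also be a general von Neumann algebra. This can only decrease $\al_c$, so our results apply to both definitions. All our examples come from the algebra
\[
\M_0=\bC^6\oplus\bM_2\subset\bM_8 .
\]

\begin{theorem}\label{thm:semigroup}
For every $r\ge1$ there are a faithful tracial state on $\M_0$ and an ergodic symmetric quantum Markov semigroup $e^{-tL}$ on $\M_0$ such that
\[
\al_c(L)\le\al^{(r+1)}(L)<\al^{(r)}(L).
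\]
The same holds for an ergodic GNS-symmetric semigroup on $\bM_8$. The generator and the invariant state depend on $r$, but the algebra does not.
\end{theorem}

\subsection{Complete entropy contraction}
In discrete time, a single example works for all dimensions at once. Let $T$ be a symmetric quantum Markov map, and let $E_T$ be the conditional expectation onto its multiplicative domain. Following \cite{GR,GJLL}, define
\[
\eta^{(r)}(T)=\sup_{\rho}\frac{D(T_*\rho\|T_*E_{T*}\rho)}{D(\rho\|E_{T*}\rho)} .
\]
Here $\rho\ne E_{T*}\rho$ runs over the states of $\M\ten\bM_r$, and the pre-adjoint maps act on the first factor.

\begin{theorem}\label{thm:channel}
There are a faithful tracial state on $\M_0$ and a symmetric quantum Markov map $T$ on $\M_0$ such that
\[
\eta^{(r)}(T)<\frac12=\sup_{k}\eta^{(k)}(T)\qquad\text{for every }r\ge1 .
\]
The same holds for a GNS-symmetric quantum Markov map on $\bM_8$.
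\end{theorem}

The map $T$ is the symmetrization of a channel with three classical inputs, and its multiplicative domain is $\bC^2$. The conclusion also holds for the strong data processing constant of that channel at a fixed input distribution (Theorem \ref{thm:theta}).

\subsection{A bottleneck with no finite dimensional optimizer}
Both theorems rest on two ways of transmitting one bit. Let $\psi_1,\psi_2\in\bC^2$ be unit vectors with $\langle\psi_1,\psi_2\rangle=\frac12$. Define channels $\Phi_1:\bC^2\to\bC^2$ and $\Phi_2:\bC^2\to\bM_2$ by
\begin{equation}\label{eq:channels}
\Phi_1(x_1,x_2)=\Big(\frac{2x_1+x_2}{3},\frac{x_1+2x_2}{3}\Big),\qquad
\Phi_2(x_1,x_2)=x_1\psi_1\psi_1^*+x_2\psi_2\psi_2^* .
\end{equation}
Let $\Phi=\frac12\Phi_1\oplus\frac12\Phi_2$ be the channel that uses one of them at random and reveals which.

\begin{theorem}\label{thm:bottleneck}
Let $X$ be a non-constant random bit and $Y$ the output of $\Phi$ on input $X$. Encode $X$ by two states $\omega_1,\omega_2$ of a finite dimensional quantum system $R$. The supremum of
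\[
2I(Y:R)-I(X:R)
\]
over all $R,\omega_1,\omega_2$ is not attained.
\end{theorem}

Here $I$ is the quantum mutual information, and the expression is a Lagrangian of the quantum information bottleneck \cite{DHW}.

The proof plays two perturbations against each other. If one of the $\omega_i$ is singular on the support of $\omega_1+\omega_2$, it pays to increase its rank, because $\psi_1$ and $\psi_2$ are not orthogonal. If both are invertible, it pays to rotate one of them slightly into a new dimension, because $\psi_1$ and $\psi_2$ are linearly independent. The rotation makes the states singular again, so the process never ends. Each gain is of order $t\ln(1/t)$, and all competing terms are of order $t$.

Arguments with such logarithmic singularities were used for quantum capacities by Leung and Watrous \cite{LW} and developed by Siddhu \cite{Siddhu}. Our second perturbation is related to the obstruction to complete inequalities in \cite{LWW,GG}. Problems that need unbounded dimension are also known for Bell correlations, see for example \cite{CS}.

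\subsection{Outline of the paper}
Section \ref{sec:singular} contains the two perturbations and the proof of Theorem \ref{thm:bottleneck}. The other two theorems concern ratios of entropies, which degenerate at equilibrium. To handle this we place the bit on an event of small probability. Section \ref{sec:channel} does this exactly for a channel and proves Theorem \ref{thm:channel}. Section \ref{sec:semigroup} does it asymptotically for a semigroup and proves Theorem \ref{thm:semigroup}. Section \ref{sec:final} lists open questions.\\

\noindent{\bf Notations.} We write $\tr$ for the sum of the matrix traces over all blocks, and $S(a)=-\tr(a\ln a)$ for any $a\ge0$. The reference marginal $a_R\in\bM_r$ is obtained by applying $\tr$ to the first factor. Maps act as the identity on the reference, $\tau$ also denotes $\tau\ten\tr$, and $\si\in\bM_r$ is identified with $1\ten\si$.

\section{Entropy near Singular States}\label{sec:singular}
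\subsection{Relative entropy}
For positive $a,b\in\M\ten\bM_r$, not necessarily normalized, we use
\[
D(a\|b)=\tau(a\ln a-a\ln b-a+b).
\]
This is non-negative, homogeneous, jointly convex and additive over blocks, and it satisfies the data processing inequality. For positive $\omega\in\bM_r$ we have the chain rule
\begin{equation}\label{eq:chain}
D(f\|\omega)=\Ent(f)+D(Ef\|\omega).
\end{equation}
Every positive $a\in\bM_n\ten\bM_r$ satisfies $a\le n\,a_R$. Hence there is a constant $C_\M\ge2$ with $f\le C_\M Ef$ for all $f\ge0$ and all $r$.

For an invertible $\si=\operatorname{diag}(\si_1,\dots,\si_r)$, the Bogoliubov--Kubo--Mori metric is
\begin{equation}\label{eq:bkm}
\gamma_\si(x)=\int_0^\infty\tau\big(x^*(\si+s)^{-1}x(\si+s)^{-1}\big)\,ds=\sum_{i,j}\frac{\|x_{ij}\|_2^2}{m(\si_i,\si_j)},
\end{equation}
where $m$ is the logarithmic mean. In particular, a linear map acting on $\M$ has the same norm for $\gamma_\si^{1/2}$ as for $L_2(\tau)$. If $0\le f\le c\si$ with $c>1$, then
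\begin{equation}\label{eq:compare}
\kappa(c)\,\gamma_\si(f-\si)\le D(f\|\si)\le\gamma_\si(f-\si),\qquad \kappa(c)=\frac{c\ln c-c+1}{(c-1)^2}.
\end{equation}
This is \cite[Lemma 2.2]{GR}. It follows from Taylor's formula $D(f\|\si)=\int_0^1(1-t)\gamma_{\si+t(f-\si)}(f-\si)\,dt$ and needs no normalization.

We also use Frenkel's formula \cite{Frenkel}, in the variables of \cite{HT}:
\begin{equation}\label{eq:frenkel}
D(a\|b)=\int_1^\infty\Big(\frac{\tau(a-sb)_+}{s}+\frac{\tau(b-sa)_+}{s^2}\Big)\,ds .
\end{equation}
It shows in particular that
\begin{equation}\label{eq:reverse}
D(a\|b)\le c\,D(b\|a)\qquad\text{if }a\le cb\text{ and }c\ge1 .
\end{equation}

\subsection{Two perturbations}
Let $a_t$, $t\ge 0$, be a path of positive matrices. We say that it has \emph{rate} $\nu$ if
\[
S(a_t)=S(a_0)+\nu\,t\ln(1/t)+O(t)\qquad\text{as }t\downarrow0 .
\]

\begin{lemma}\label{lemma:rate}
Let $a\ge0$, and let $\Pi$ be the projection onto its kernel.
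\begin{enumerate}
\item[i)] For $p\ge0$, the path $a+tp$ has rate $\tr(\Pi p)$.
\item[ii)] A positive path $a_t=\begin{pmatrix}a&\sqrt t\,b\\ \sqrt t\,b^*&tc\end{pmatrix}$ has rate $\tr(c-b^*a^{-1}b)$, with the inverse taken on the support. The rate is at most $\tr c$. It vanishes if $a_t=W_taW_t^*$ with $W_t=\begin{pmatrix}1\\ \sqrt t\,x\end{pmatrix}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In i), the non-zero eigenvalues of $a$ move by $O(t)$. The others become $t\mu_i+O(t^2)$, where the $\mu_i$ are the eigenvalues of $\Pi p\Pi$ on $\ker a$. This proves i).

For ii), write $a=\xi\xi^*$, $b=\xi\zeta^*$ and $c=\zeta\zeta^*$. Then $a_t$ has the same non-zero eigenvalues as $\xi^*\xi+t\zeta^*\zeta$. The projection onto the kernel of $\xi^*\xi$ is $1-\xi^*a^{-1}\xi$, so i) gives the formula.
\end{proof}

The next proposition is the core of the paper. It allows a background $\rho_0$, which is needed in Section \ref{sec:channel}. Fix $0<\delta\le1$ and an invertible density matrix $\pi\in\bM_2$. For positive $\rho=(\rho_1,\rho_2)\in\bC^2\ten\bM_r$ and $\rho_0\in\bM_r$, put
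\begin{equation}\label{eq:blocks}
\begin{gathered}
\si=\rho_0+\rho_1+\rho_2,\qquad Z=\big(\rho_1+\tfrac\delta2\rho_0,\ \rho_2+\tfrac\delta2\rho_0\big),\\
Y_1=\Phi_1(Z),\qquad Y_2=\Phi_2(\rho)+\delta\,\pi\ten\rho_0 ,
\end{gathered}
\end{equation}
and
\[
G(\rho,\rho_0)=S(\rho)+S(\si)-S(Y_1)-S(Y_2).
\]

\begin{prop}\label{prop:improve}
Suppose that $\si$ is invertible and $\rho_0$ is not. Then there are $\nu>0$ and positive $\rho(t)\in\bC^2\ten\bM_{r+1}$ such that $\tr\rho_i(t)=\tr\rho_i+O(t)$ and
\[
G(\rho(t),\rho_0\oplus0)=G(\rho,\rho_0)+\nu\,t\ln(1/t)+O(t).
\]
\end{prop}

\begin{proof}
We have $\delta\si\le Z_R\le\si$ and $Y_1\ge\frac13Z_R$. So $Z_R$ and $Y_1$ are invertible.

\emph{Case 1: $Z$ is singular.} By symmetry we may take a unit vector $v\in\ker Z_1\subset\ker\rho_1$. Replace $\rho_1$ by $\rho_1+tvv^*$. By Lemma \ref{lemma:rate} i), the rate of $\rho$ is $1$, and the rates of $\si$ and $Y_1$ are $0$. The rate of $Y_2$ is $\|\Pi(\psi_1\ten v)\|^2$, where $\Pi$ projects onto $\ker Y_2$.

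Since $\pi$ is invertible, $Y_2$ dominates a positive multiple of $\Phi_2(Z)$. Moreover
\[
\langle\psi_1\ten v,\Phi_2(Z)\,\psi_1\ten v\rangle=\tfrac14\langle v,Z_2v\rangle=\tfrac14\langle v,Z_Rv\rangle>0 .
\]
Thus $\psi_1\ten v\notin\ker Y_2$. The rate of $Y_2$ is less than $1$, and $\nu>0$.

\emph{Case 2: $Z$ is invertible.} Take $0\ne u\in\ker\rho_0$ and set
\begin{equation}\label{eq:W}
W_t=\begin{pmatrix}1\\ \sqrt t\,u^*\end{pmatrix}:\bC^r\to\bC^{r+1}.
\end{equation}
Let $\rho(t)=(W_t\rho_1W_t^*,\ \rho_2\oplus0)$. The rate of $\rho$ is $0$.

Choose $x\in\bM_2$ with $x\psi_1=\psi_1$ and $x\psi_2=0$. Because $\rho_0u=0$, the perturbed $Y_2$ equals $W_t'Y_2W_t'^*$ with $W_t'=\begin{pmatrix}1\\ \sqrt t\,x\ten u^*\end{pmatrix}$. Its rate is therefore $0$ as well.

Put $b=\rho_1u=Z_1u$, $c=\langle u,b\rangle$ and $y=(b,0)\in\bC^2\ten\bC^r$. Then $\si$ is bordered by $b$, and $Y_1$ is bordered by $\Phi_1(y)$. Both corners have trace $c$. Lemma \ref{lemma:rate} ii) gives
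\[
\nu=\langle\Phi_1(y),Y_1^{-1}\Phi_1(y)\rangle-\langle b,\si^{-1}b\rangle .
\]
Let $k=Z_R^{-1}b$ and $y'=y-(Z_1k,Z_2k)$. Since $\Phi_1$ is trace preserving, expanding the square yields
\[
\langle\Phi_1(y'),Y_1^{-1}\Phi_1(y')\rangle=\langle\Phi_1(y),Y_1^{-1}\Phi_1(y)\rangle-\langle b,Z_R^{-1}b\rangle\le\nu ,
\]
where the inequality uses $Z_R\le\si$. Finally, $y'=(Z_1(u-k),-Z_2k)$ is non-zero because $Z$ is invertible and $u\neq0$. As $\Phi_1$ is injective, $\nu>0$.
\end{proof}

Without a background, the functional of interest is
\[
\F(\rho)=S(\rho)+S(\rho_R)-2S(\Phi(\rho))=G(\rho,0)-2\ln2\,\tr\rho .
\]
It is continuous and homogeneous of degree one. Let $b_r$ be its maximum over the states of $\bC^2\ten\bM_r$.

\begin{cor}\label{cor:br}
The sequence $b_r$ is strictly increasing.
\end{cor}

\begin{proof}
Restrict a maximizer to the support of its marginal, and apply Proposition \ref{prop:improve} with $\rho_0=0$. For small $t$ we get $\F(\rho(t))>b_r\tr\rho(t)$.
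\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bottleneck}]
Let $(p_1,p_2)$ be the law of $X$ and $\rho=(p_1\omega_1,p_2\omega_2)$. The Lagrangian equals $\F(\rho)$ plus a constant that depends only on this law. Restrict to the support of $\rho_R$ and take $\rho(t)$ from Proposition \ref{prop:improve}. Multiply each $\rho_i(t)$ by a scalar $1+O(t)$ to restore the trace $p_i$. All eigenvalues entering $\F$ then change by factors $1+O(t)$, so $\F$ changes by $O(t)$. The gain of order $t\ln(1/t)$ remains, and $\rho$ is not optimal.
\end{proof}

\section{Complete Entropy Contraction of Symmetric Markov Maps}\label{sec:channel}
\subsection{Extremizers in a fixed dimension}
Let $\Theta:\A\to\B$ be a unital, trace preserving, completely positive map between finite dimensional algebras with faithful tracial states. Put
\[
\eta^{(r)}(\Theta)=\sup_{f}\frac{\Ent(\Theta f)}{\Ent(f)},\qquad \lambda(\Theta)=\|\Theta(\id-E):L_2(\A)\to L_2(\B)\|,
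\]
where $f\ne Ef$ runs over the positive elements of $\A\ten\bM_r$. A maximizing sequence may approach equilibrium while its marginals become singular, so the existence of an extremizer needs an argument.

\begin{lemma}\label{lemma:attain}
If $\eta^{(r)}(\Theta)>\lambda(\Theta)^2$, then the supremum is attained.
\end{lemma}

\begin{proof}
For $f\ge0$ with $\si=Ef$, set $x_s=(\si+s)^{-1/2}(f-\si)(\si+s)^{-1/2}$. Then $Ex_s=0$, and
\[
\Ent(f)=\int_0^\infty J_f(s)\,ds,\qquad J_f(s)=\tau\big(\ln(\si+s)-\ln(f+s)\big)=\tau\big(x_s-\ln(1+x_s)\big).
\]
The integral formula follows from $\tau(f)=\tau(\si)$. The two expressions for $J_f$ agree by multiplicativity of the determinant. Replacing $f$ by $\Theta f$ replaces $x_s$ by $\Theta x_s$.

Write $\eta=\eta^{(r)}(\Theta)$ and $\lambda=\lambda(\Theta)$. By homogeneity we can choose $f_n$ with $\Ent(f_n)=1$ and $\Ent(\Theta f_n)\to\eta$. We restrict to supports, conjugate by unitaries and pass to a subsequence. Then the $\si_n=Ef_n$ are invertible diagonal matrices of one size, and each diagonal entry converges in $[0,\infty]$. Let $P$ be the projection onto the coordinates with a finite limit. We may also assume that $Pf_nP$ converges to some $f\ge0$.

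By \eqref{eq:compare}, $\gamma_{\si_n}(f_n-\si_n)\le C$. By \eqref{eq:bkm}, the entries of $x_{n,s}$ therefore satisfy
\[
\|(x_{n,s})_{ij}\|_2^2\le\frac{C\,m(\si_{n,i},\si_{n,j})}{(\si_{n,i}+s)(\si_{n,j}+s)}\le C\,m\Big(\frac1{\si_{n,i}+s},\frac1{\si_{n,j}+s}\Big).
\]
For fixed $s>0$ this tends to zero if either eigenvalue tends to infinity. Hence $J_{f_n}\to J_f$ and $J_{\Theta f_n}\to J_{\Theta f}$ pointwise.

The function $s\mapsto\|x_{n,s}\|_2^2$ decreases and has integral at most $C$. So $\|x_{n,s}\|\to0$ as $s\to\infty$, uniformly in $n$. For $s\ge K$ it follows that
\[
J_{\Theta f_n}(s)\le(\lambda^2+e_K)J_{f_n}(s),\qquad\text{where }e_K\to0\text{ as }K\to\infty .
\]
For $s\le K$, the bound $J'(s)\ge-r/s$ gives $J(s)\le J(K)+r\ln(K/s)$ for both families. So for large $K$, dominated convergence applies on $(0,K]$. Letting $n\to\infty$ and then $K\to\infty$, we obtain $\Ent(f)\le1$ and
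\[
\eta\le\Ent(\Theta f)+\lambda^2(1-\Ent(f))\le\eta\Ent(f)+\lambda^2(1-\Ent(f)).
\]
Since $\lambda^2<\eta$, this forces $\Ent(f)=1$ and $\Ent(\Theta f)=\eta$.
\end{proof}

\subsection{A channel with a rare input}
Let $\eps>0$ be small, $\Lambda=\ln(1/\eps)$ and $2\eps<w<1$. Consider
\begin{align*}
\A&=\bC\oplus\bC^2,&\tau_\A&=(1-\eps)\oplus\tfrac\eps2\tr,\\
\B&=\bC\oplus\bC^2\oplus\bM_2,&\tau_\B&=(1-w)\oplus\tfrac w4\tr\oplus\tfrac w4\tr .
\end{align*}
For $f=(f_0,f_X)$ define
\begin{equation}\label{eq:theta}
\Theta_w f=\Big(f_0,\ \ f_0+\frac\eps w\Phi_1(f_X-f_0),\ \ f_0+\frac\eps w\Phi_2(f_X-f_0)\Big).
\end{equation}
This map is unital and trace preserving. It is completely positive because $\|\Phi_i(1)\|\le\frac32$. To compare it with \eqref{eq:blocks}, put
\[
\rho_0=(1-\eps)f_0,\qquad\rho=\frac\eps2f_X,\qquad\delta=\frac{w-\eps}{1-\eps}\le w,\qquad\pi=\frac{w-\eps\Phi_2(1)}{2(w-\eps)} .
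\]
Then $Ef=\si$, and the density of $\Theta_wf$ with respect to $\tr$ is $\big((1-\delta)\rho_0,\frac12Y_1,\frac12Y_2\big)$. Consequently
\begin{equation}\label{eq:lagrangian}
2\Ent(\Theta_wf)-\Ent(f)=G(\rho,\rho_0)-(1-2\delta)S(\rho_0)+c_0\tr\rho_0+c_1\tr\rho ,
\end{equation}
where $c_0,c_1$ depend only on $\eps$ and $w$.

\begin{lemma}\label{lemma:estimates}
There is an absolute constant $C$ such that the following hold for small $\eps$, for $\sqrt\eps\le w\le\frac1{10}$ and for every $r$.
\begin{enumerate}
\item[i)] $\lambda(\Theta_w)^2\le C\sqrt\eps$.
\item[ii)] If $\rho_R\le p\,\si$ with $p\ge\sqrt\eps$, then $\Ent(\Theta_wf)\le\frac{Cp}{w\Lambda}\Ent(f)$.
\item[iii)] The adjoint satisfies $\eta^{(r)}(\Theta_w^*)\le C/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\si$ is invertible. Write $|y|^2$ for $\gamma_\si(y)$ computed with the unweighted trace $\tr$. Let $y=f_X-\si$, so that $f_0-\si=-\frac{\eps}{2(1-\eps)}y_R$. Then \eqref{eq:theta} gives
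\begin{equation}\label{eq:quadratic}
\tfrac\eps2|y|^2\le\gamma_\si(f-\si)\le C\eps|y|^2,\qquad\gamma_\si(\Theta_wf-\si)\le\frac{C\eps^2}{w}|y|^2 .
\end{equation}
This proves i).

In ii) we have $f_X\le(2p/\eps)\si$. By \eqref{eq:compare},
\[
\Ent(f)\ge\frac\eps2\,\kappa(2p/\eps)\,|y|^2\ge\frac{\eps^2\Lambda}{Cp}|y|^2 .
\]
Combine this with \eqref{eq:quadratic} and the upper bound in \eqref{eq:compare}.

For iii), let $g=(g_0,g_1,g_2)\ge0$ with $Eg=\si$, and put $f=\Theta_w^*g$. Then $f_X=\frac12(\Phi_1^*g_1+\Phi_2^*g_2)$. With $Q=|g_1-\si|^2+|g_2-\si|^2$, we get $\Ent(f)\le C\eps Q$ from \eqref{eq:quadratic}. Since $g_1,g_2\le(8/w)\si$, we also have $\Ent(g)\ge C^{-1}w^2\ln(1/w)\,Q$. Finally, $w^2\ln(1/w)\ge\eps\Lambda/2$ in the given range.
\end{proof}

\begin{theorem}\label{thm:theta}
For every sufficiently small $\eps$ there is $w\in[\sqrt\eps,\frac1{10}]$ such that
\[
\eta^{(r)}(\Theta_w)<\frac12=\sup_k\eta^{(k)}(\Theta_w)\qquad\text{for all }r .
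\]
\end{theorem}

\begin{proof}
\emph{Choice of $w$.} For fixed $f$, the densities of $\Theta_wf$ and of $Ef$ with respect to $\tr$ are affine in $w$. By joint convexity, $\Ent(\Theta_wf)$ is convex in $w$. Thus $\bar\eta(w)=\sup_k\eta^{(k)}(\Theta_w)$ is convex and bounded by $1$, hence continuous on $(2\eps,1)$.

The scalar input $f_0=0$, $f_X=1/\eps$ shows that $\bar\eta(w)\ge\ln(1/w)/\Lambda$, so $\bar\eta(\sqrt\eps)\ge\frac12$. Lemma \ref{lemma:estimates} ii) with $p=1$ gives $\bar\eta(\frac1{10})<\frac12$. Fix $w$ between these two values with $\bar\eta(w)=\frac12$. Then \eqref{eq:lagrangian} is non-positive for every $f\ge0$, in every dimension.

Suppose that $\eta^{(r)}(\Theta_w)=\frac12$ for some $r$. By Lemma \ref{lemma:attain} and Lemma \ref{lemma:estimates} i), the expression \eqref{eq:lagrangian} vanishes at some $f$ with $\Ent(f)>0$. We restrict to the support of $\si$.

\emph{The background $\rho_0$ is singular.} For an arbitrary vector $u$, replace $\rho_0$ by $W_t\rho_0W_t^*$, with $W_t$ as in \eqref{eq:W}, and keep $\rho$ fixed. The rates of $\rho_0$ and $\rho$ are zero. The rate of $\si$ is $\langle u,(\rho_0-\rho_0\si^{-1}\rho_0)u\rangle$. The rates of $Y_1$ and $Y_2$ are each at most $\delta\langle u,\rho_0u\rangle$. Since \eqref{eq:lagrangian} cannot become positive,
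\[
\rho_0-\rho_0\si^{-1}\rho_0\le2\delta\rho_0 .
\]
So the spectrum of $\si^{-1/2}\rho_0\si^{-1/2}$ lies in $\{0\}\cup[1-2\delta,1]$. If $\rho_0$ were invertible, we would have $\rho_R=\si-\rho_0\le2w\si$. Lemma \ref{lemma:estimates} ii) would then give $\frac12\le2C/\Lambda$, which is false for small $\eps$.

Now Proposition \ref{prop:improve} applies. It makes \eqref{eq:lagrangian} positive, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:channel}]
Give $\M_0=\A\oplus\B$ the trace $\frac12(\tau_\A\oplus\tau_\B)$ and set
\[
T(f,g)=(\Theta_w^*g,\ \Theta_wf).
\]
This is a symmetric quantum Markov map. It preserves the $L_2$ norm of every element of its multiplicative domain. Since $\lambda(\Theta_w)=\lambda(\Theta_w^*)<1$, that domain is $\bC1_\A\oplus\bC1_\B$. Therefore
\[
\eta^{(r)}(T)=\max\{\eta^{(r)}(\Theta_w),\ \eta^{(r)}(\Theta_w^*)\}.
\]
Theorem \ref{thm:theta} and Lemma \ref{lemma:estimates} iii) give the first assertion.

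Let $P:\bM_8\to\M_0$ be the block diagonal projection and $\phi=\tau\circ P$. Then $TP$ is GNS-symmetric with respect to $\phi$, and it has the same multiplicative domain as $T$. Data processing under $P_*$ gives $\eta^{(r)}(TP)\le\eta^{(r)}(T)$. Block diagonal states give the reverse inequality.
\end{proof}

\section{Complete Modified Log-Sobolev Constant}\label{sec:semigroup}
The entropy production of an ergodic symmetric semigroup is infinite at the singular states used above. We therefore argue by approximation, passing through a defective inequality. For a symmetric generator $L$ on a finite dimensional algebra $(\N,\tau)$, define the \emph{defect}
\[
\beta_r(L)=\sup\big\{\Ent(f)-I_L(f)\ :\ k\le r,\ f\in\N\ten\bM_k\text{ positive invertible},\ \tau(f)=1\big\}.
\]
We first find a generator with $\beta_r<\beta_{r+1}$, and then turn this into a gap between MLSI constants.

Recall that $I_L$ is non-negative and homogeneous. It is also convex, since it is the derivative at $t=0$ of the entropy gained under $e^{-tL}$, and this gain is convex by concavity of conditional entropy. Averaging over conjugation by $2e-1$ therefore gives
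\begin{equation}\label{eq:compress}
I_L(f)\ge I_L(efe)\qquad\text{for every projection }e\in\bM_r ,
\end{equation}
where $efe$ is regarded as an element of $\N\ten e\bM_re$.

\subsection{A defective inequality}
Let $\N=\bC\oplus\bC^2\oplus(\bC^2\oplus\bM_2)$, with elements $f=(f_0,f_X,f_Y)$. The second and third summands are the input and the output of $\Phi$. For small $\mu>0$, give $\N$ the trace $(1-6\mu)\oplus\mu\tr\oplus\mu\tr$. The map
\[
\Psi(f)=\Big(\frac{2\mu}{1-6\mu}\tr f_Y,\ \ 2\Phi^*(f_Y),\ \ 2\Phi(f_X)+2f_0\Big)
\]
is completely positive and symmetric. Hence
\begin{equation}\label{eq:lindblad}
L_\mu(f)=\tfrac12\big(\Psi(1)f+f\Psi(1)\big)-\Psi(f)
\end{equation}
generates a symmetric quantum Markov semigroup.

\begin{prop}\label{prop:defect}
Let $\ell=\ln(1/\mu)$. For each $r$, as $\mu\to0$,
\[
\beta_r(L_\mu)=\ell-2\ln\ell-2+b_r+o(1).
\]
\end{prop}

\begin{proof}
Put $\rho_0=(1-6\mu)f_0$, $\rho_X=\mu f_X$ and $\rho_Y=\mu f_Y$. Let $p_0,p_X,p_Y$ be their traces, which sum to $1$. With $N=\Phi(1)\le1$, a direct computation gives $I_{L_\mu}(f)=2(I_1+I_2+I_3)$, where
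\begin{align*}
I_1&=\tr\rho_X\ln\rho_X-\tr\Phi(\rho_X)\ln\rho_Y,\\
I_2&=\tr N\rho_Y\ln\rho_Y-\tr\Phi^*(\rho_Y)\ln\rho_X,\\
I_3&=\tr\,(\rho_Y-\mu f_0)(\ln\rho_Y-\ln\mu f_0).
\end{align*}
Also
\[
\Ent(f)=(p_X+p_Y)\ell-p_0\ln(1-6\mu)+S(Ef)-S(\rho_0)-S(\rho_X)-S(\rho_Y).
\]

\emph{Upper bound.} Data processing under the trace gives
\[
I_1\ge S(\Phi\rho_X)-S(\rho_X)+p_X\ln(p_X/p_Y),\qquad I_3\ge p_Y\ell-C\sqrt{p_Y}.
\]
To bound $I_2$, write $\rho_X=\sum_jx_je_j$ and $\rho_Y=\sum_iy_iq_i$ with minimal projections $e_j,q_i$, and put $w_{ij}=\tr(q_i\Phi(e_j))\ge0$. Let $n=\tr N\rho_Y\le p_Y$. By the log-sum inequality,
\[
I_2=\sum_{i,j}w_{ij}\,y_i\ln(y_i/x_j)\ge n\ln(n/p_X)\ge-\sqrt{p_Y}.
\]
For the entropy we use $S(a+b)\le S(a)+S(b)$ and the Araki--Lieb inequality $S((\rho_Y)_R)-S(\rho_Y)\le p_Y\ln4$. Altogether,
\[
\Ent(f)-I_{L_\mu}(f)\le\F(\rho_X)+(p_X-p_Y)\ell-2p_X\ln(p_X/p_Y)+C\sqrt{p_Y}+o(1),
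\]
and $\F(\rho_X)\le p_Xb_r$.

If $p_X\le1-\ell^{-1/2}$, the right side is at most $\ell-\sqrt\ell+C$, which is below the claimed value. Otherwise $p_Y\to0$ and $(1-p_X)\ln\ell\to0$. The upper bound then follows from $p_X-p_Y\le1-2p_Y$ and
\[
p_Y\ell+p_X\ln(p_X/p_Y)\ge p_X(1+\ln\ell).
\]

\emph{Lower bound.} Fix an invertible state $\omega$ of $\bC^2\ten\bM_r$. Then $\Phi(\omega)$ is invertible. Take
\[
p_Y=\ell^{-1},\quad p_0=\ell^{-2},\qquad\rho_X=p_X\omega,\quad\rho_Y=p_Y\Phi(\omega),\quad\rho_0=p_0\,\omega_R .
\]
Up to terms that are $o(1)$,
\[
\Ent(f)=\ell+S(\omega_R)-S(\omega),\qquad I_1=S(\Phi\omega)-S(\omega)+\ln\ell,\qquad I_2=0,\qquad I_3=1 .
\]
So $\Ent(f)-I_{L_\mu}(f)=\ell-2\ln\ell-2+\F(\omega)+o(1)$. Since invertible states are dense, $\F(\omega)$ can be taken arbitrarily close to $b_r$.
\end{proof}

\subsection{Localizing the entropy}
The defect refers to normalized states, while a ratio of entropies does not see the normalization. An almost optimal element for a ratio may have a very large part close to equilibrium, and this part need not commute with the rest. The next lemma removes it.

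\begin{lemma}\label{lemma:local}
Let $A\in\N\ten\bM_r$ and $\Sigma\in\bM_r$ be sequences of positive invertible elements, with the index suppressed. Suppose that
\[
D(\Sigma\|A)\le1,\qquad\liminf\tau(A-s\Sigma)_+\ge1\quad\text{for every }s\ge1 .
\]
Then there are projections $e\in\bM_r$ with $\tau(eAe)\to1$ and $\Ent(A)\le\Ent(eAe)+o(1)$.
\end{lemma}

\begin{proof}
Put $u(s)=\tau(A-s\Sigma)_+$ and $v(s)=\tau(\Sigma-sA)_+$, and let $C=C_\N$. By \eqref{eq:frenkel}, $\int_1^\infty(u/s^2+v/s)\,ds\le1$. Together with $\liminf u\ge1$, this implies
\begin{equation}\label{eq:L1}
\int_1^\infty\Big(\frac{|u(s)-1|}{s^2}+\frac{v(s)}{s}\Big)ds\to0 .
\end{equation}
Both functions decrease, so $u(s)\to1$ and $v(s)\to0$ for every $s>1$. For $z\ge0$ we have
\begin{equation}\label{eq:tests}
\tau(zA)\le s\,\tau(z\Sigma)+\|z\|u(s),\qquad\tau(z\Sigma)\le s\,\tau(zA)+\|z\|v(s).
\end{equation}
Write $\|x\|_A^2=\tau(xAx^*)$, and similarly for $\Sigma$.

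\emph{Step 1: the projection.} Let $K\to\infty$ so slowly that $u(K)\to1$, and let $q$ be the support of $(A-K\Sigma)_+$. Comparing $u(K)=\tau(qA)-K\tau(q\Sigma)$ with \eqref{eq:tests} at $s=2$, we get $\tau(q\Sigma)\to0$ and $\tau(qA)\to1$.

Let $\xi=\tau(q\Sigma)^{1/2}$, and let $e$ be the spectral projection of $Eq$ for $(\xi,\infty)$. Then $\tau(e\Sigma)\le\xi$. The element $z=(1-e)q(1-e)$ is at most $C(1-e)Eq$. So $\|z\|\le C\xi$ and $\tau(z\Sigma)\le C\xi^2$. By \eqref{eq:tests}, $\|q(1-e)\|_A^2=\tau(zA)\to0$. Hence $\tau(eA)\ge\|qe\|_A^2\to1$. One more use of \eqref{eq:tests} gives $\tau(eA)\to1$. Put $H=eAe$.

\emph{Step 2: a decomposition.} We claim that every sequence of projections $q$ with $\tau(q\Sigma)$ bounded satisfies
\begin{equation}\label{eq:split}
\tau(qA)=\tau(q\Sigma)+\tau(qH)+o(1).
\end{equation}
Let $y=q(1-e)$. Since $\|qe\|_\Sigma\to0$, we have $\|y+\lambda qe\|_\Sigma^2=\tau(q\Sigma)+o(1)$ for $|\lambda|\le1$. Apply the first inequality of \eqref{eq:tests} to the contraction $e+y^*y$, and the second to $|y+\lambda qe|^2$. Letting $s\downarrow1$ gives
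\[
\|y\|_A^2\le\tau(q\Sigma)+o(1),\qquad\|y+\lambda qe\|_A^2\ge\tau(q\Sigma)-o(1),
\]
uniformly in $\lambda$. Taking $\lambda=0$ determines $\|y\|_A^2$. Taking $\lambda$ small, with arbitrary phase, shows that $\langle y,qe\rangle_A\to0$. Since $q=y+qe$ and $\|qe\|_A^2=\tau(qH)$, we obtain \eqref{eq:split}.

\emph{Step 3: comparison of entropies.} Let $\omega_0=\Sigma+EH$ and fix $s>1$. Let $q$ be the support of $(A-s\omega_0)_+$ or of $(\omega_0-sA)_+$. In the first case $s\,\tau(q\Sigma)\le\tau(qA)$, and in the second $s\,\tau(qA)\le\tau(q\Sigma)+\tau(H)$. In both cases \eqref{eq:tests}, at a parameter strictly between $1$ and $s$, shows that $\tau(q\Sigma)$ is bounded. So \eqref{eq:split} gives
\begin{equation}\label{eq:hockey}
\begin{aligned}
\tau(A-s\omega_0)_+&\le\tau(H-sEH)_++o(1),\\
\tau(\omega_0-sA)_+&\le\tau(EH-sH)_++o(1).
\end{aligned}
\end{equation}
In particular $\tau(A-C\omega_0)_+\to0$, because $H\le C\,EH$.

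Put $\omega=\omega_0+E\big((A-C\omega_0)_+\big)$. Then $A\le C\omega$, and \eqref{eq:hockey} also holds for $\omega$. In the formula \eqref{eq:frenkel} for $D(A\|\omega)$, the first integrand vanishes for $s\ge C$ and is at most $u(s)$. The second is eventually at most $(v(s)+2)/s^2$. These bounds converge in $L_1$ by \eqref{eq:L1}, so we may integrate \eqref{eq:hockey}. By \eqref{eq:chain},
\[
\Ent(A)\le D(A\|\omega)\le\Ent(H)+o(1).\qedhere
\]
\end{proof}

\subsection{Removing the defect}
\begin{prop}\label{prop:tight}
Let $L'$ be a symmetric generator on $(\N,\tau)$ with $\beta_r(L')<\beta_{r+1}(L')$. Give $\bC\oplus\N$ the trace $(1-\eps)\oplus\eps\tau$. For small $\eps$ there is $\theta>0$ such that the ergodic symmetric generator
\[
L=(\id-E)+\theta\,(0\oplus L')
\]
satisfies $\al^{(r+1)}(L)<\al^{(r)}(L)$.
\end{prop}

\begin{proof}
Let $F=(f_0,f)$ be positive invertible, with a reference of dimension $k$, and let $\si=EF$. Then
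\[
I_L(F)=D(F\|\si)+D(\si\|F)+\theta\eps I_{L'}(f).
\]
So $2\al^{(k)}(L)\ge1+\theta$ holds if and only if $\theta Q_k\le1$, where
\[
Q_k=\sup_{F\ne\si}\frac{D(F\|\si)-\eps I_{L'}(f)}{D(\si\|F)} .
\]
This number does not depend on $\theta$, and it is finite by \eqref{eq:reverse}. It suffices to show that $0<Q_r<Q_{r+1}$ and to take $\theta=1/Q_r$.

For $0<x<1/\eps$, consider the scalar density $F_x=(\frac{1-\eps x}{1-\eps},x)$, and put
\[
d(x)=D(F_x\|1),\qquad d^*(x)=D(1\|F_x),\qquad Q=\sup_{x\ne1}\frac{d(x)}{d^*(x)} .
\]
Let $\Lambda=\ln(1/\eps)$. The choice $\eps x=1/\Lambda$ shows that $Q\ge(1-o(1))\Lambda$ as $\eps\to0$. Clearly $Q_k\ge Q$. We prove that for each $k$,
\begin{equation}\label{eq:Qk}
Q_k=Q+\beta_k(L')+o(1).
\end{equation}

\emph{Lower bound.} Choose $x$ with $d(x)/d^*(x)\ge Q-1/\Lambda$, and let $p=\eps x$. By \eqref{eq:reverse}, $x\to\infty$. For $x\ge1$ we have
\[
d(x)\le p\ln x,\qquad d^*(x)\ge\eps(x-1-\ln x)=(1-o(1))p .
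\]
As $\ln x\le\Lambda$, it follows that $p/d^*(x)\to1$ and $\ln x=(1-o(1))\Lambda$. In particular $\eps/d^*(x)=o(1/\Lambda)$.

Fix $g$ admissible in the definition of $\beta_k(L')$, and take $F=(\frac{1-p}{1-\eps}Eg,\ xg)$. The quotient defining $Q_k$ equals
\[
\frac{d(x)+p\,(\Ent(g)-I_{L'}(g))}{d^*(x)+\eps D(Eg\|g)}=Q+\Ent(g)-I_{L'}(g)+o(1).
\]
Since $Q_k$ is non-decreasing in $k$, this gives the lower bound in \eqref{eq:Qk}.

\emph{Upper bound.} Choose $F$ whose quotient is at least $Q_k-1/\Lambda$, and scale it so that $D(\si\|F)=1$. Let $\bar f=(\tau\ten\id)f$ and $\bar F=(f_0,\bar f)$. Put $A=\eps f$ and $\Sigma=\eps\si$. By \eqref{eq:chain},
\begin{equation}\label{eq:numerator}
Q_k-1/\Lambda\le D(\bar F\|\si)+\Ent(A)-I_{L'}(A).
\end{equation}

The first term involves only the span of two matrices, and so it reduces to the scalar case (compare \cite{Frenkel,Hein}). Indeed, $s\mapsto\tr(\bar f-s\si)_+$ is convex. Its second derivative is a positive measure $\nu$ with compact support in $(0,1/\eps)$, and
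\[
\tr(a\si+b\bar f)_+=\int(a+bx)_+\,d\nu(x)\qquad\text{for all real }a,b .
\]
Since $f_0$ is a linear combination of $\si$ and $\bar f$, formula \eqref{eq:frenkel} and data processing give
\[
D(\bar F\|\si)=\int d\,d\nu\le Q\int d^*\,d\nu=Q\,D(\si\|\bar F)\le Q .
\]

For the remaining terms we check the hypotheses of Lemma \ref{lemma:local}. We have $D(\Sigma\|A)\le1$. Since $f_0\le2\si$, the first block contributes at most $2$ to $D(F\|\si)$, by \eqref{eq:reverse}. Hence $D(A\|\Sigma)\ge Q-3$. On the other hand $A\le(C_\N/\eps)\Sigma$. Splitting \eqref{eq:frenkel} at a fixed $K\ge C_\N$ gives
\[
D(A\|\Sigma)\le K\,D(\Sigma\|A)+\Lambda\,\tau(A-K\Sigma)_+ .
\]
Thus $\liminf\tau(A-K\Sigma)_+\ge1$ for all large $K$, and by monotonicity for all $K\ge1$. Lemma \ref{lemma:local} and \eqref{eq:compress} now yield
\[
\Ent(A)-I_{L'}(A)\le\Ent(eAe)-I_{L'}(eAe)+o(1)\le\beta_k(L')+o(1).
\]
With \eqref{eq:numerator}, this proves \eqref{eq:Qk}.
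\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:semigroup}]
By Corollary \ref{cor:br} and Proposition \ref{prop:defect}, we have $\beta_r(L_\mu)<\beta_{r+1}(L_\mu)$ for small $\mu$. Proposition \ref{prop:tight} gives the required generator $L$ on $\bC\oplus\N=\M_0$.

This generator has the form \eqref{eq:lindblad} for a symmetric completely positive map $\Psi$ on $\M_0$. With $P$ and $\phi=\tau\circ P$ as in the proof of Theorem \ref{thm:channel}, define on $\bM_8$
\[
L_1(x)=\tfrac12\big(\Psi(1)x+x\Psi(1)\big)-\Psi(Px),\qquad\widetilde L=L_1+2\al^{(1)}(L)\,(\id-P).
\]
The density of $\phi$ is central in $\M_0$, so $\widetilde L$ is GNS-symmetric. It is ergodic, commutes with $P$ and restricts to $L$. Hence $\al^{(k)}(\widetilde L)\le\al^{(k)}(L)$.

Conversely, the entropy production of $L_1$ is convex and invariant under the central unitaries of $\M_0$. Its value at a state $\rho$ is therefore at least its value at $P_*\rho$. The entropy production of $\id-P$ is at least $D(\rho\|P_*\rho)$. The chain rule
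\[
D(\rho\|\phi\ten\rho_R)=D(\rho\|P_*\rho)+D(P_*\rho\|\phi\ten\rho_R)
\]
now gives $\al^{(k)}(\widetilde L)=\al^{(k)}(L)$ for every $k$.
\end{proof}

\section{Final Discussion}\label{sec:final}
{\noindent\bf 1. One semigroup for all dimensions.} Theorem \ref{thm:semigroup} is weaker than Theorem \ref{thm:channel}, because its generator depends on $r$. The proof for channels uses an extremizer with an exactly singular block, and this is not available in continuous time.

\begin{prob}
Is there a finite dimensional symmetric generator $L$ with $\al^{(r)}(L)>\inf_k\al^{(k)}(L)$ for every $r$?
\end{prob}

{\noindent\bf 2. Approximate dimension bounds.} We have proved strict inequalities and have not estimated the gaps. Our results leave room for a reference of bounded dimension to determine $\al_c$ up to a prescribed accuracy. An effective bound of this kind is the natural substitute for Smith's lemma.

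\begin{prob}
For a fixed algebra, how fast do $\al^{(r)}$ and $\eta^{(r)}$ converge to their limits?
\end{prob}

{\noindent\bf 3. General references and classical semigroups.} It is asked in \cite{GJLL} whether matrix algebras and general von Neumann algebras, used as references, give the same constant $\al_c$. Our theorems do not decide this. They show that it cannot be proved by reducing every reference to a matrix algebra of bounded size.

The same paper asks whether $\al^{(1)}=\al_c$ for classical symmetric semigroups. Our examples do not decide this either, since $\Phi_2$ needs two non-orthogonal pure states. They do show that a single block $\bM_2$, added to a classical state space with six points, is enough for references of arbitrarily large dimension to matter.

\end{document}
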